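\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of the Correctness of\\
Metropolis--Hastings with Averaged Acceptance Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis--Hastings updates with averaged acceptance ratios (MHAAR), due to
Andrieu, Y\i ld\i r\i m, Doucet and Chopin, replace a noisy acceptance ratio by
an average of many such ratios and still preserve the target distribution. The
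main theorem about them identifies this average as the exact acceptance ratio of
an update on a larger space. It was proved separately for independent
replicates, for latent variable models and for state-space models, in the last
case through the law of an auxiliary particle filter. We derive all three
statements from one identity between the forward and the reversed proposal. For
independent replicates the identity can be read off the algorithm. In the other
two cases it follows from the symmetry of a single fraction. No result on
particle filters or on involutive Markov chain Monte Carlo is used. Unbiasedness
of the all-paths estimator, correctness of its subsampled version and
monotonicity in the number of replicates then take a few lines each.
\end{abstract}

{\footnotesize\noindent Keywords: Conditional sequential Monte Carlo; Detailed
balance; Embedded hidden Markov models; Intractable likelihood; Markov chain
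Monte Carlo; State-space models.}

\tableofcontents

\section{Introduction}

Let $\pi$ be a probability distribution on a measurable space $\Theta$ from
which direct simulation is out of reach. From a state $\theta$, the
Metropolis--Hastings (MH) update draws $\vartheta\sim q(\theta,\cdot)$ and moves
there with probability $1\wedge r(\theta,\vartheta)$, where
\begin{equation}\label{eq:mh}
r(\theta,\vartheta):=\frac{\pi(\dd\vartheta)q(\vartheta,\dd\theta)}
{\pi(\dd\theta)q(\theta,\dd\vartheta)}
\end{equation}
is understood as in \citet{tierney}. We write $P$ for the resulting kernel. In
many models this ratio cannot be evaluated and a random substitute is used.

\begin{example}[Exchange algorithm]\label{ex:exchange}
Let $\pi(\theta)\propto\eta(\theta)g_\theta(y)/C_\theta$, where the normalising
constant $C_\theta$ of the likelihood is unknown. \citet{murray} simulate a
dataset $u$ from $g_\vartheta/C_\vartheta$ and put $g_\theta(u)/g_\vartheta(u)$
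in place of $C_\theta/C_\vartheta$ in \eqref{eq:mh}. This update preserves $\pi$.
In general it no longer does if the substitute is simply averaged over $N$
datasets.
\end{example}

\subsection{Averaging the acceptance ratio}

\citet*{aydc}, hereafter AYDC, make averaging legitimate by choosing at random
between two proposal mechanisms, $c=1$ and $c=2$; an earlier account is
\citet{adyc}. Their main theorem says that \emph{the acceptance ratio of this
update is the desired average when $c=1$, and the reciprocal of the average for
the reverse move when $c=2$}. It is stated and proved three times: for $N$
independent replicates (their Theorem~1), for all $M^T$ combinations of $M$
candidates for each of $T$ independent latent variables (Theorem~3), and for all
$M^T$ paths through a run of conditional sequential Monte Carlo, or cSMC
(Theorem~5). Reversibility is then obtained from the general theory of updates
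defined by involutions \citep{all}.

The first of these proofs is short. The other two rest on seven lemmas and two
corollaries. For state-space models the argument introduces the law of an
\emph{unconditional} particle filter, tilts it by its likelihood estimator as in
\citet{adh}, and compares the cSMC with the result. The earlier single-path
algorithm of \citet{yad} is justified by quoting the reversibility theorem for
cSMC of \citet{cs}. We know of no shorter published treatment of the averaged
algorithms.

\subsection{Sampling from a pool of states}

The embedded hidden Markov model of \citet{neal} surrounds the current path by a
pool of states, and selects a new path with probability proportional to the
target density divided by the pool density. Detailed balance is checked
directly. \citet{sn} sum over all paths in the pool in order to update a
parameter. \citet{fdj} relate these methods to cSMC with backward sampling
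\citep{whiteley}, and validate both as collapsed Gibbs samplers. A direct
symmetry argument for one conditional resampling step, under general resampling
schemes, is given by \citet{fjlm}.

Our treatment of particle systems adapts Neal's argument. Once the ancestor
indices are summed out, as they are in AYDC, backward sampling is Neal's
selection rule. The algebra behind this fact is familiar: it underlies the
backward representation of \citet{dds} and Lemma~6 of AYDC. What we add is that
no other property of the particle filter is needed, except that it ignores the
order of the particles.

\subsection{Contribution}

We reduce the main theorem to one identity, \eqref{eq:key} below, and check that
identity directly. The reduction is the reweighting calculation which AYDC
(Section~2.2) carry out for an idealised algorithm, and we show that it applies
exactly to the implementable ones. Their Theorems~3 and~5 then become a single
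statement, which needs no Markov structure and whose proof consists of comparing
two densities. The table lists what is replaced.

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Statement in AYDC & Ingredients there & Here\\
\hline
Theorem 1 (replicates) & a calculation; theory of involutions & Theorem \ref{thm:iid}\\
Theorem 3 (latent variables) & the same, with Lemmas 1--3 & Theorem \ref{thm:pool}(a)\\
Theorem 5 (state-space models) & the same, with Lemmas 6--8, 10, Cor.\ 2--3 & Theorem \ref{thm:pool}(a)\\
\hline
Theorem 4, Cor.\ 1 (unbiasedness) & Lemmas 6--9, or proof of Theorem 5 & Theorem \ref{thm:pool}(b)\\
Theorem 2 (monotonicity) & convex order; Jensen's inequality & Corollary \ref{cor:mono}\\
Theorem 8 (subsampling) & Lemmas 6--8, 12 & Corollary \ref{cor:sub}\\
\hline
\end{tabular}
\end{center}

For independent replicates taken alone the saving is modest. Our verification is
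a shorter form of the known calculation, and two lines take the place of the
imported theory. The substantial saving is in the other two cases.

Section~\ref{sec:iid} gives the reduction and treats independent replicates, and
Section~\ref{sec:pool} treats particle systems. The proofs are in
Appendices~\ref{app:iid} and~\ref{app:pool}. All functions are measurable. As in
AYDC, densities and acceptance ratios are taken to be positive and finite;
Appendix~\ref{app:zero} deals with zeros.

\section{Averaging independent acceptance ratios}\label{sec:iid}

\subsection{A common form for MHAAR updates}

The target is now a distribution $\pi$ for a state $x=(\theta,z)$, where the
latent variable $z$ may be absent. An update generates a label $k$ in a finite
set, and some other variables which we collect, together with $x$, in $w$. Let
$\mu_c$ be the law of $(w,k)$ under mechanism $c\in\{1,2\}$ when $x\sim\pi$. The
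proposed state is the state component of $\sigma(w,k)$, where $\sigma$ is an
involution. We write $\nu^\sigma$ for the image of a measure $\nu$ under
$\sigma$, and $\set{N}:=\{1,\ldots,N\}$.

The extended distribution, involution and acceptance ratio of AYDC are
\[
\mathring\pi(\dd w,k,c):=\tfrac12\mu_c(\dd w,k),\qquad
\varphi(w,k,c):=\big(\sigma(w,k),3-c\big),\qquad
\mathring r:=\dd\mathring\pi^\varphi/\dd\mathring\pi.
\]
Thus $\mathring r$ is $\dd\mu_2^\sigma/\dd\mu_1$ for $c=1$ and
$\dd\mu_1^\sigma/\dd\mu_2$ for $c=2$. Given $x$, one iteration has three steps:
\begin{enumerate}
\item draw $c$ uniformly from $\{1,2\}$;
\item generate $(w,k)$ by mechanism $c$;
\item move to the proposed state with probability $1\wedge\mathring r$, and
otherwise stay at $x$.
\end{enumerate}
In every MHAAR update, mechanism 1 generates $w$ first, with law $\mu$ say, and
then chooses $k$ in proportion to weights $\rho_k(w)>0$:
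\begin{equation}\label{eq:mu1}
\mu_1(\dd w,k)=\mu(\dd w)\frac{\rho_k(w)}{R(w)},\qquad R(w):=\sum_k\rho_k(w).
\end{equation}
We also regard $R$ as a function of $(w,k)$.

\begin{lem}\label{lem:key}
Suppose that \eqref{eq:mu1} holds and that
\begin{equation}\label{eq:key}
\mu_2^\sigma(\dd w,k)=\mu(\dd w)\,\rho_k(w).
\end{equation}
Then $\mathring r=R$ for $c=1$ and $\mathring r=1/(R\circ\sigma)$ for $c=2$, and
the update is $\pi$-reversible.
\end{lem}

The proof is in Appendix~\ref{app:key}. The lemma explains why an average
appears. Under the reversed move, $w$ follows a mixture with components indexed
by $k$, whose density with respect to $\mu$ is $R$. Mechanism~1 draws $k$ from
the posterior of this mixture. The label therefore has the same conditional law
in both directions, and it drops out of the ratio.

\subsection{Independent replicates}

Write $s=(\theta,\vartheta,z)$ and
$\lambda(\dd s):=\pi(\dd(\theta,z))q(\theta,\dd\vartheta)$. The update to be
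averaged draws $u\sim Q_s$ and uses an involution
$\varphi_0(s,u):=(\vartheta,\theta,\phi_{\theta,\vartheta}(z,u))$. Its
acceptance ratio $r_u(s)$ is defined by
\begin{equation}\label{eq:base}
\pi_0^{\varphi_0}(\dd s,\dd u)=r_u(s)\,\pi_0(\dd s,\dd u),\qquad
\pi_0(\dd s,\dd u):=\lambda(\dd s)Q_s(\dd u).
\end{equation}
Take $w=(s,u^{(1)},\ldots,u^{(N)})$ and $k\in\set N$. With
$(s',u'):=\varphi_0(s,u^{(k)})$, let $\sigma$ replace $(s,u^{(k)})$ by $(s',u')$
and leave everything else unchanged. The two mechanisms are:
\begin{enumerate}
\item draw $u^{(1)},\ldots,u^{(N)}$ independently from $Q_s$, then $k$ in
proportion to $r_{u^{(k)}}(s)$;
\item draw $k$ uniformly and $u^{(k)}\sim Q_s$, then the other $u^{(i)}$
independently from $Q_{s'}$.
\end{enumerate}

\begin{thm}[AYDC, Theorem 1]\label{thm:iid}
This update is $\pi$-reversible, and its acceptance ratio is
\[
\mathring r=\begin{cases}
N^{-1}\sum_{i=1}^N r_{u^{(i)}}(s), & c=1,\\[3pt]
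N\big/\big\{r_{u'}(s')+\sum_{i\neq k}r_{u^{(i)}}(s')\big\}, & c=2.
\end{cases}
\]
\end{thm}

The proof is in Appendix~\ref{app:thm1}.

\subsection{Example: exchange algorithm and the effect of $N$}

Suppose that $z$ is absent, as in Example~\ref{ex:exchange}, and let
$\mathring P^N$ be the kernel of Theorem~\ref{thm:iid}. For a $\pi$-reversible
kernel $\Pi$ with stationary chain $(\theta_i)$, and for $h\in L^2(\pi)$, put
\[
\mathcal E_\Pi(h):=\frac12\int\pi(\dd\theta)\Pi(\theta,\dd\vartheta)
[h(\theta)-h(\vartheta)]^2,\qquad
\mathsf{var}(h,\Pi):=\lim_{n\to\infty}\frac1n
\mathsf{var}\Big(\sum_{i=1}^n h(\theta_i)\Big).
\]
The right spectral gap $\mathrm{Gap}_R(\Pi)$ is the infimum of
$\mathcal E_\Pi(h)$ over $h$ of unit variance.

\begin{cor}[AYDC, Theorem 2]\label{cor:mono}
For all $N\geq1$ and $h\in L^2(\pi)$,
\begin{gather*}
\mathrm{Gap}_R(\mathring P^N)\leq\mathrm{Gap}_R(\mathring P^{N+1})\leq\mathrm{Gap}_R(P),\\
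\mathsf{var}(h,\mathring P^N)\geq\mathsf{var}(h,\mathring P^{N+1})\geq\mathsf{var}(h,P).
\end{gather*}
\end{cor}

The proof, in Appendix~\ref{app:mono}, is an instance of the data-processing
principle \citep{blackwell}. Accepted moves form the overlap of the forward and
reversed laws, and applying the same random operation to both laws cannot reduce
their overlap.

\section{Averaging over the paths of a particle system}\label{sec:pool}

\subsection{MHAAR for a general pool of states}

Let $\pi(\theta,z)\propto\eta(\theta)\gamma_\theta(z)$ be a density on
$\Theta\times\mathsf Z^T$ with respect to a product of $\sigma$-finite measures,
with each $\gamma_\theta$ integrable, and let $q(\theta,\cdot)$ be a density on
$\Theta$. A \emph{pool} is an array
$\bv=(v_t^{(i)}:t\in\set T,\,i\in\set M)$ of points of $\mathsf Z$, with one row
for each $t$. A label $\bk\in\set M^T$ picks out the path
$v^{(\bk)}:=(v_1^{(k_1)},\ldots,v_T^{(k_T)})$. The current path is stored as
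$z=v^{(\bo)}$, where $\bo=(1,\ldots,1)$.

To each ordered pair $(\theta,\vartheta)$ attach a positive \emph{bridge}
function $\gamma_{\theta,\vartheta}$ on $\mathsf Z^T$ and probability densities
$m_1,\ldots,m_T$ on $\mathsf Z$. We make one assumption:
\begin{quote}
$m_t$ may depend on $(\theta,\vartheta)$ and on rows $1,\ldots,t-1$ of $\bv$, but
not on the order of the entries within those rows.
\end{quote}
For any path put $m(z_{1:T}):=\prod_t m_t(z_t)$. The pool is filled row by row
with independent draws from $m_t$, and its paths are weighted by Neal's rule:
\begin{equation}\label{eq:pool}
\Phi_{\theta,\vartheta}(\bv):=\prod_{t=1}^T\prod_{i=2}^M m_t(v_t^{(i)}),\qquad
b_{\theta,\vartheta}(\bk|\bv):=\frac1S\,
\frac{\gamma_{\theta,\vartheta}(v^{(\bk)})}{m(v^{(\bk)})},
\end{equation}
where $S:=\sum_{\bl}\gamma_{\theta,\vartheta}(v^{(\bl)})/m(v^{(\bl)})$. The
single-path ratio and its average over the pool are
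\begin{align}
r_{z,z'}(\theta,\vartheta)&:=
\frac{\eta(\vartheta)q(\vartheta,\theta)\gamma_\vartheta(z')\gamma_{\theta,\vartheta}(z)}
{\eta(\theta)q(\theta,\vartheta)\gamma_\theta(z)\gamma_{\theta,\vartheta}(z')},
\label{eq:single}\\
r_{\bl,\bv}(\theta,\vartheta)&:=\sum_{\bk\in\set M^T}
b_{\theta,\vartheta}(\bk|\bv)\,r_{v^{(\bl)},v^{(\bk)}}(\theta,\vartheta).
\label{eq:average}
\end{align}
Take $w=(\theta,\vartheta,\bv)$ and
$\sigma(\theta,\vartheta,\bv,\bk):=(\vartheta,\theta,\mathfrak s_{\bk}(\bv),\bk)$,
where $\mathfrak s_{\bk}$ swaps entries $1$ and $k_t$ of each row $t$. After
drawing $\vartheta\sim q(\theta,\cdot)$, the two mechanisms are:
\begin{enumerate}
\item fill the pool using $\Phi_{\theta,\vartheta}$, then draw $\bk$ in
proportion to $b_{\theta,\vartheta}(\bk|\bv)\,r_{z,v^{(\bk)}}(\theta,\vartheta)$;
\item fill the pool using $\Phi_{\vartheta,\theta}$, then draw
$\bk\sim b_{\vartheta,\theta}(\cdot|\bv)$.
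\end{enumerate}

\begin{thm}\label{thm:pool}
Let $M,T\geq1$.
\begin{enumerate}
\item[(a)] This update is $\pi$-reversible, and its acceptance ratio is
\[
\mathring r=\begin{cases}
r_{\bo,\bv}(\theta,\vartheta), & c=1,\\
1/r_{\bk,\bv}(\vartheta,\theta), & c=2.
\end{cases}
\]
\item[(b)] Fix any $\theta$, $\vartheta$ and $c$. If $z\sim\pi(\cdot|\theta)$ and
$(\bv,\bk)$ is generated by mechanism $c$, then the expression in (a) has
expectation $r(\theta,\vartheta)$, the ratio \eqref{eq:mh} for the marginal of
$\theta$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:thm2}.

\subsection{Examples: latent variable and state-space models}

\begin{example}[Independent latent variables]
Take $\gamma_\theta(z)=\prod_t\gamma_{t,\theta}(z_t)$,
$\gamma_{\theta,\vartheta}(z)=\prod_t\gamma_{t,\theta,\vartheta}(z_t)$ and
$m_t=q_{t,\theta,\vartheta}$, a density which does not depend on the pool.
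Mechanism~1 selects $\bk$ in proportion to
$\prod_t(\gamma_{t,\vartheta}/q_{t,\theta,\vartheta})(v_t^{(k_t)})$. The sums over
paths factorise, so that
\[
r_{\bl,\bv}(\theta,\vartheta)=
\frac{\eta(\vartheta)q(\vartheta,\theta)}{\eta(\theta)q(\theta,\vartheta)}
\prod_{t=1}^T\frac{\gamma_{t,\theta,\vartheta}(v_t^{(l_t)})}{\gamma_{t,\theta}(v_t^{(l_t)})}\,
\frac{\sum_{i}(\gamma_{t,\vartheta}/q_{t,\theta,\vartheta})(v_t^{(i)})}
{\sum_{i}(\gamma_{t,\theta,\vartheta}/q_{t,\theta,\vartheta})(v_t^{(i)})}.
\]
Theorem~\ref{thm:pool}(a) is then Theorem~3 of AYDC.
\end{example}

\begin{example}[State-space models and cSMC]\label{ex:ssm}
Take
\[
\gamma_\theta(z)=f_\theta(z_1)\prod_{t=2}^T f_\theta(z_{t-1},z_t)
\prod_{t=1}^T g_\theta(z_t,y_t),
\]
and $\gamma_{\theta,\vartheta}=\gamma_\zeta$ for an arbitrary intermediate
parameter $\zeta=\zeta_1(\theta,\vartheta)$. Mechanism~2 thus runs at
$\zeta_2(\theta,\vartheta):=\zeta_1(\vartheta,\theta)$. In the cSMC at $\zeta$,
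each free particle independently chooses a parent in proportion to $g_\zeta$ and
moves according to $f_\zeta$. With $G_t:=\sum_i g_\zeta(v_t^{(i)},y_t)$, the free
particles of each row are therefore independent draws from
\begin{equation}\label{eq:mixture}
m_1=f_\zeta,\qquad
m_{t+1}=\frac1{G_t}\sum_{i=1}^M g_\zeta(v_t^{(i)},y_t)\,f_\zeta(v_t^{(i)},\cdot).
\end{equation}
These densities ignore the order within rows. Backward sampling chooses $k_T$ in
proportion to $g_\zeta(v_T^{(k_T)},y_T)$, and then each $k_t$ in proportion to
$g_\zeta(v_t^{(k_t)},y_t)f_\zeta(v_t^{(k_t)},v_{t+1}^{(k_{t+1})})$. By
\eqref{eq:mixture} it returns $\bk$, with path $z'=v^{(\bk)}$, with probability
\[
\frac{g_\zeta(z'_T,y_T)}{G_T}\prod_{t=1}^{T-1}
\frac{g_\zeta(z'_t,y_t)f_\zeta(z'_t,z'_{t+1})}{G_t\,m_{t+1}(z'_{t+1})}
=\frac1{G_1\cdots G_T}\,\frac{\gamma_\zeta(z')}{m(z')}.
\]
These probabilities sum to one, so they are the $b_{\theta,\vartheta}(\bk|\bv)$ of
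\eqref{eq:pool}. Theorem~\ref{thm:pool}(a) is then Theorem~5 of AYDC. For
constant $\zeta_1$, part (b) is their Theorem~4 when $c=1$ and their Corollary~1
when $c=2$.
\end{example}

\subsection{Subsampling the paths}

To avoid the full sum \eqref{eq:average}, fill the pool as before and draw
$\bk_1,\ldots,\bk_N$ independently from $b_{\theta,\vartheta}(\cdot|\bv)$ if
$c=1$, or from $b_{\vartheta,\theta}(\cdot|\bv)$ if $c=2$. Write
$u^{(i)}:=v^{(\bk_i)}$. Choose $j\in\set N$ in proportion to
$r_{z,u^{(j)}}(\theta,\vartheta)$ if $c=1$, or uniformly if $c=2$, and propose
$(\vartheta,z')$ with $z':=u^{(j)}$.

\begin{cor}[AYDC, Theorem 8]\label{cor:sub}
This update is $\pi$-reversible when it uses the acceptance ratio
\[
\mathring r=\begin{cases}
N^{-1}\sum_{i=1}^N r_{z,u^{(i)}}(\theta,\vartheta), & c=1,\\[3pt]
N\big/\big\{r_{z',z}(\vartheta,\theta)+\sum_{i\neq j}r_{z',u^{(i)}}(\vartheta,\theta)\big\}, & c=2.
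\end{cases}
\]
\end{cor}

The proof is in Appendix~\ref{app:sub}.

\section{Discussion}

The algorithms in this paper and the statements of their correctness are due to
AYDC. Our contribution is the shorter route to them, together with the general
form of Theorem~\ref{thm:pool}. That theorem requires no relation between the
densities $m_t$ and the bridge. Any way of fitting $m_t$ to the earlier rows
which ignores their ordering thus gives a correct algorithm, provided that paths
are weighted as in \eqref{eq:pool}. We have not considered the optional steps by
which AYDC refresh the latent variable. These are additions to the update, which
they justify separately.

\appendix

\section{Proofs for Section \ref{sec:iid}}\label{app:iid}

\subsection{The reduction}\label{app:key}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Comparing \eqref{eq:mu1} with \eqref{eq:key} gives the first of the identities
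\begin{equation}\label{eq:both}
\mu_2^\sigma=R\,\mu_1,\qquad \mu_1^\sigma=\mu_2/(R\circ\sigma).
\end{equation}
Dividing it by $R$ and applying $\sigma$ gives the second. These are the two
acceptance ratios.

Let $F:=(1\wedge R)\mu_1$ be the accepted part of $\mu_1$. The image under
$\sigma$ of the accepted part of $\mu_2$ is $(1\wedge R^{-1})\mu_2^\sigma=F$.
Accepted moves are therefore distributed as $(F+F^\sigma)/2$. This measure is
invariant under $\sigma$, which exchanges the current and proposed states.
Rejected moves leave the state unchanged, so detailed balance holds.
\end{proof}

\subsection{Acceptance ratio for independent replicates}\label{app:thm1}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Under mechanism 2, given $k$, the pair $(s',u')$ has law $\pi_0^{\varphi_0}$ and
the other replicates are independent draws from $Q_{s'}$. These are the variables
which $\sigma$ returns. By \eqref{eq:base},
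\[
\mu_2^\sigma(\dd w,k)=
\underbrace{\lambda(\dd s)\prod_{i=1}^N Q_s(\dd u^{(i)})}_{\mu(\dd w)}\;
\underbrace{\frac1N\,r_{u^{(k)}}(s)}_{\rho_k(w)},
\]
and Lemma~\ref{lem:key} applies.
\end{proof}

\subsection{Monotonicity}\label{app:mono}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
Let $\nu_N:=\mu$ and $\nu'_N:=R\mu$ be the laws of $w$ under $\mu_1$ and
$\mu_2^\sigma$. Let $\lambda'$ be $\lambda$ with $\theta$ and $\vartheta$
exchanged, and put $\Delta:=[h(\theta)-h(\vartheta)]^2$. The $w$-marginal of $F$
is $(1\wedge R)\mu=\nu_N\wedge\nu'_N$, the largest measure below both laws. Since
$\Delta\circ\sigma=\Delta$,
\[
2\mathcal E_{\mathring P^N}(h)=\int\Delta\,\dd(\nu_N\wedge\nu'_N),
\qquad\text{and likewise}\qquad
2\mathcal E_P(h)=\int\Delta\,\dd(\lambda\wedge\lambda').
\]
For any Markov kernel $L$ we have $(\nu\wedge\nu')L\leq\nu L\wedge\nu'L$, because
the left side lies below both $\nu L$ and $\nu'L$. We use two kernels, neither of
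which changes $\Delta$.
\begin{itemize}
\item Insert a fresh draw from $Q_s$ at a uniformly chosen one of the $N+1$
positions. Under $\nu'_N$ one uniformly placed replicate forms with $s$ a draw
from $\pi_0^{\varphi_0}$, and the others come from $Q_s$. Insertion preserves this
description, so it sends $(\nu_N,\nu'_N)$ to $(\nu_{N+1},\nu'_{N+1})$.
\item Delete all the replicates. This sends $(\nu_{N+1},\nu'_{N+1})$ to
$(\lambda,\lambda')$.
\end{itemize}
Hence $\mathcal E_{\mathring P^N}\leq\mathcal E_{\mathring P^{N+1}}\leq\mathcal E_P$,
which orders the gaps.

The passage to variances is standard \citep{tierney,av}. For centred $h$ with
spectral measure $e_h$ under $\Pi$, one has
$\mathsf{var}(h,\Pi)=\int(1+a)(1-a)^{-1}e_h(\dd a)\in[0,\infty]$ \citep{kv}. This
is the limit of $2\langle h,(I-\beta\Pi)^{-1}h\rangle-\|h\|^2$ as $\beta\uparrow1$.
Completing the square gives, for $0<\beta<1$,
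\[
\langle h,(I-\beta\Pi)^{-1}h\rangle=\sup_{g\in L^2(\pi)}
\big\{2\langle h,g\rangle-(1-\beta)\|g\|^2-\beta\,\mathcal E_\Pi(g)\big\},
\]
which cannot increase when $\mathcal E_\Pi$ increases.
\end{proof}

\section{Proofs for Section \ref{sec:pool}}\label{app:pool}

\subsection{Acceptance ratio and unbiasedness for a pool}\label{app:thm2}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
(a) Write $z=v^{(\bo)}$ and $z'=v^{(\bk)}$. Supplying the missing factors $i=1$ in
\eqref{eq:pool} gives
\[
\Phi_{\theta,\vartheta}(\bv)\,b_{\theta,\vartheta}(\bk|\bv)
=\gamma_{\theta,\vartheta}(z')\,H,\qquad
H:=\frac{\prod_{t=1}^T\prod_{i=1}^M m_t(v_t^{(i)})}{S\,m(z)\,m(z')}.
\]
The swap $\mathfrak s_{\bk}$ leaves the functions $m_t$ unchanged. It reorders the
factors in the numerator and the terms of $S$, and it exchanges $z$ with $z'$. So
it leaves $H$ unchanged.

For each $\bk$ the map $\sigma$ only permutes coordinates, so the density of
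$\mu_2^\sigma$ is that of $\mu_2$ evaluated at
$(\vartheta,\theta,\mathfrak s_{\bk}(\bv),\bk)$. At that point mechanism~2 uses
$\Phi_{\theta,\vartheta}$ and $b_{\theta,\vartheta}$. Up to the normalising
constant of $\pi$, we therefore have the densities
\begin{equation}\label{eq:two}
\begin{aligned}
\mu(\dd w)\,b_{\theta,\vartheta}(\bk|\bv):&\qquad
\eta(\theta)\,q(\theta,\vartheta)\,\gamma_\theta(z)\,\gamma_{\theta,\vartheta}(z')\,H,\\
\mu_2^\sigma(\dd w,\bk):&\qquad
\eta(\vartheta)\,q(\vartheta,\theta)\,\gamma_\vartheta(z')\,\gamma_{\theta,\vartheta}(z)\,H.
\end{aligned}
\end{equation}
The second is $r_{z,z'}(\theta,\vartheta)$ times the first. This is \eqref{eq:key}
with $\rho_{\bk}=b_{\theta,\vartheta}(\bk|\bv)\,r_{z,z'}(\theta,\vartheta)$, so
Lemma~\ref{lem:key} applies with $R=r_{\bo,\bv}(\theta,\vartheta)$. The swap puts
$v^{(\bk)}$ in first position and otherwise only reorders the sum
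\eqref{eq:average}, so $R\circ\sigma=r_{\bk,\bv}(\vartheta,\theta)$.

(b) By \eqref{eq:two}, both identities in \eqref{eq:both} hold pointwise between
densities. As in the second proof of Theorem~4 in AYDC, fix $(\theta,\vartheta)$
and integrate out $(\bv,\bk)$. Each left side becomes
$\pi(\vartheta)q(\vartheta,\theta)$. The right side becomes
$\pi(\theta)q(\theta,\vartheta)$ times the required expectation, for $c=1$ and
$c=2$ respectively.
\end{proof}

\subsection{The subsampled update}\label{app:sub}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
Take $w=(\theta,\vartheta,\bv,\bk_1,\ldots,\bk_N)$, with label $j$. Let $\sigma$
exchange $\theta$ and $\vartheta$, apply $\mathfrak s_{\bk_j}$ to the pool, and
apply the same transpositions, row by row, to each $\bk_i$ with $i\neq j$. It
keeps $j$ and $\bk_j$, so it is an involution, and it preserves the reference
measure. It exchanges $z$ with $u^{(j)}$ and fixes the other paths $u^{(i)}$.

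Compared with \eqref{eq:two} for $\bk=\bk_j$, the densities of $\mu(\dd w)/N$ and
of $\mu_2^\sigma(\dd w,j)$ both gain the factor
$N^{-1}\prod_{i\neq j}\gamma_{\theta,\vartheta}(u^{(i)})/\{S\,m(u^{(i)})\}$. Their
quotient is unchanged. So \eqref{eq:key} holds with
$\rho_j=r_{z,u^{(j)}}(\theta,\vartheta)/N$, and Lemma~\ref{lem:key} applies.
\end{proof}

\section{Vanishing densities}\label{app:zero}

Allow $\rho_k\geq0$ and put $A:=\{(w,k):\rho_k(w)>0\}$. Let the update reject when
$c=1$ and $R=0$, in which case $k$ is arbitrary, and when $c=2$ and
$\sigma(w,k)\notin A$. Otherwise it uses the same ratios as before. If
\eqref{eq:key} holds on $A$, then $\mathbb I_A\,\mu_2^\sigma=R\mu_1$. The image of
the accepted part of $\mu_2$ is again $\mathbb I_A(1\wedge R^{-1})\mu_2^\sigma=F$,
so the update is reversible.

In Theorem~\ref{thm:iid}, the usual convention sets $r_u(s)=0$ where $\pi_0$ and
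$\pi_0^{\varphi_0}$ are mutually singular. Then \eqref{eq:base} holds on
$\{r_u(s)>0\}$, which gives \eqref{eq:key} on $A$.

In Section~\ref{sec:pool}, set \eqref{eq:single} to zero when any of its factors
vanishes, and give weight zero to paths on which the bridge vanishes. The other
weights are defined provided that $m$ is positive on the remaining paths of the
pool. In Example~\ref{ex:ssm} this is automatic from \eqref{eq:mixture}. If $S=0$,
which includes the case where some $G_t=0$, the undefined draws can be made from
any fixed law and the move is rejected. The calculation \eqref{eq:two} is then
valid on $A$.

Theorem~\ref{thm:pool}(b) remains true if $\pi(\theta)q(\theta,\vartheta)>0$ and
$\{\gamma_\vartheta>0\}\subset\{\gamma>0\}\subset\{\gamma_\theta>0\}$, where
$\gamma$ is the bridge used by mechanism $c$. If
$\pi(\vartheta)q(\vartheta,\theta)=0$, both sides are zero. Otherwise the reverse
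move, started from $\pi(\cdot|\vartheta)$, almost surely has a nonzero acceptance
ratio, so no mass is lost in the integration. Some condition on supports is
necessary: for $M=1$ the expectation equals
$r(\theta,\vartheta)\,\pi(\gamma_\theta\gamma>0\mid\vartheta)$.

\end{document}
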